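\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\Mb}{\overline{M}}
\newcommand{\ub}{\overline{u}}
\newcommand{\front}{\mathscr{H}}
\newcommand{\rect}{\mathcal{R}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\zt}{\tilde z}
\newcommand{\wt}{\tilde w}
\newcommand{\Pt}{\tilde P}

\title{Exact Solvability of the\\ Ross-Macdonald Viability Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an infection cap is imposed on an epidemic model, the viability kernel
collects the states from which the cap can be respected. For the SIR model, one
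elementary formula gives the kernel for all caps. For the Ross-Macdonald model
with bounded fumigation, the known description requires the integration of a
nonlinear differential equation for each medium cap.
In this paper, we determine, for all positive parameters, whether these
integrations can be avoided. We call the model balanced when the sum of the
transmission coefficient and the removal rate is the same for humans as for
maximally fumigated mosquitoes. In the balanced case, we express the kernel by a
single formula in confluent hypergeometric functions. In every other case, we
prove two impossibility results. First, no nonzero differentially algebraic
function of the state and the cap vanishes on the family of kernel frontiers.
Second, any chain of algebraic differential equations that parametrizes
simultaneously the frontiers for $n$~distinct medium caps has total order at
least~$n$. This holds even if we do not count linear equations, nor separable
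equations $R(y)y'=g$ with $R$ algebraic. The known description attains the bound.
\end{abstract}

\tableofcontents

\section{Introduction}

We study how explicit the solution of a viability problem for the Ross-Macdonald
model can be made. De Lara and Sepulveda Salcedo~\cite{DS} characterized the
initial states from which fumigation can keep the proportion of infected humans
under a cap. For low and for high caps, this viability kernel is a point or a
rectangle. For a medium cap, its frontier is specified as the solution of a
nonlinear differential equation, to be integrated anew whenever the cap changes.
We show that this description can be replaced by a formula on exactly one
hyperplane of parameters.

Later studies of the model also rely on computation. The theory of barriers
yields the frontier by backward integration~\cite{EALS}, and robust kernels are
obtained by dynamic programming~\cite{SD}. For the SIR model, in contrast, the
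classical first integral describes the kernel with one logarithm~\cite{AFG}. It
is natural to hope for a similar formula here, perhaps with more elaborate
special functions.

Other works examine the integrability of biological models within a prescribed
class of functions. They concern elementary expressions for the SIR time
course~\cite{Prodanov}, Darboux and analytic first integrals of planar quadratic
models~\cite{LV}, and the nonintegrability of the SEIR model~\cite{Yagasaki}. For
general planar systems, Singer~\cite{Singer} gave a criterion for Liouvillian
first integrals. Casale~\cite{Casale} and Lei~\cite{Lei} treated first integrals
that satisfy any additional algebraic differential equation. Their criterion
asks whether certain linear partial differential equations have rational
solutions, and it has to be decided for each system.

A third group of works deals with algebraic relations between several solutions.
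Such relations have been studied for generic planar vector fields of degree at
least three~\cite{Jaoui} and for the Lotka-Volterra system~\cite{DN}, the
solutions being functions of one common time. A frontier is a curve, so we must
allow each orbit to be run at an arbitrary speed. This calls for a statement in
the style of Ax~\cite{Ax}. The Ax-Schanuel theorems of~\cite{BCFN} rest on a
finite-dimensional structure group, which our orbits turn out not to have.

Our results cover all positive values of the transmission coefficients
$A_m,A_h$, the recovery rate~$\gamma$ and the maximal mosquito mortality~$\ub$.
If $A_m+\ub=A_h+\gamma$, we give the kernel in terms of Kummer functions.
Otherwise, we prove that the family of frontiers has no differentially algebraic
equation. This excludes every finite analytic formula built from solutions of
algebraic ordinary differential equations, linear or not. We then prove that no
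individual medium cap is an exception, and that nothing is saved by treating
several caps together: in the cost model of \S\ref{ssec:cost}, $n$~frontiers cost
exactly $n$~nonlinear integrations. We have not found these results in the
literature.

We proceed in the following order. Section~\ref{sec:problem} recalls the
viability kernel and defines what we accept as an explicit description.
Section~\ref{sec:char} gives the formula and the two lower bounds, which are
gathered in Theorem~\ref{th:main}. The Appendix states the classical results
that we use.

\section{The solvability problem}
\label{sec:problem}

We begin with the model and its viability kernel. Next, we define formulas in
which the cap is a variable. Last, we define constructions tailored to finitely
many caps, and their cost.

\subsection{The Ross-Macdonald model and its viability kernel}

The proportions $m$ of infected mosquitoes and $h$ of infected humans obey
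\[
\dot m=A_mh(1-m)-u(t)m,\qquad \dot h=A_hm(1-h)-\gamma h,
\]
where the mortality rate $u(t)\in[\underline u,\ub]$ is a piecewise continuous
control. Throughout, $A_m,A_h,\gamma,\ub$ are positive and
$0\le\underline u\le\ub$. The \emph{viability kernel}~$\VV(\Hb)$ consists of the
initial states in $[0,1]^2$ for which some control achieves $h(t)\le\Hb$ for all
$t\ge0$. We write
\begin{equation}\label{eq:field}
g_m=A_mh(1-m)-\ub m,\qquad g_h=A_hm(1-h)-\gamma h
\end{equation}
for the vector field under maximal fumigation. The cap is \emph{medium} when
\[
\max\Big(0,\frac{A_h-\gamma\ub/A_m}{A_h+\gamma}\Big)<\Hb<\frac{A_h}{A_h+\gamma}.
\]
For such a cap, put $\Mb=\gamma\Hb/\big(A_h(1-\Hb)\big)$ and
$\rect=[\Mb,1]\times[0,\Hb]$. At the corner $(\Mb,\Hb)$ we have $g_m<0=g_h$.
Hence, by monotonicity,
\begin{equation}\label{eq:signs}
g_m<0 \text{ on }\rect,\qquad g_h>0\text{ on }\rect\setminus\{(\Mb,\Hb)\}.
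\end{equation}

\begin{theorem}[\cite{DS}]\label{th:DS}
For a medium cap, let $\front$ solve
\begin{equation}\label{eq:frontier}
\front'(m)=\frac{g_h(m,\front(m))}{g_m(m,\front(m))},\qquad\front(\Mb)=\Hb,
\end{equation}
on the largest interval $[\Mb,M_\infty]$ on which its graph stays in~$\rect$.
Then $\VV(\Hb)$ is the union of $[0,\Mb]\times[0,\Hb]$ and of
$\{\Mb\le m\le M_\infty,\ 0\le h\le\front(m)\}$.
\end{theorem}

In~\cite{DS} it is also assumed that $A_mA_h>\gamma\ub$, but this is not needed
(see also~\cite{EALS}). Indeed, the system is cooperative, so the constant
control~$\ub$ gives the smallest trajectory. Under this control,
$[0,\Mb]\times[0,\Hb]$ is invariant. By~\eqref{eq:signs}, a trajectory in~$\rect$
moves left and up until it meets the left side or crosses the top side. The orbit
that ends at the corner separates the two outcomes.

We call the graph of~$\front$ the \emph{frontier}, and denote it
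by~$\Gamma(\Hb)$.

\subsection{Formulas for a variable cap}

Let $\Pi(m,h)$ be the supremum of the proportion of infected humans along the
trajectory of~\eqref{eq:field} that starts from~$(m,h)$. This \emph{peak
function} is the least cap that can be respected from~$(m,h)$. It equals $\Hb$
on~$\Gamma(\Hb)$, so distinct caps have disjoint frontiers.

At a corner the vector field is horizontal and nonzero, hence transverse to the
curve formed by the corners. It follows that the frontiers, without their
endpoints, fill an open set~$\mathcal O$ on which $\Pi$ is analytic, has nonzero
gradient and satisfies
\begin{equation}\label{eq:transport}
g_m\,\partial_m\Pi+g_h\,\partial_h\Pi=0 .
\end{equation}

\begin{definition}\label{def:formula}
An analytic function is \emph{differentially algebraic} if, together with all
its partial derivatives, it generates a field of finite transcendence degree
over~$\CC$. A \emph{formula for the frontiers} is a nonzero differentially
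algebraic function $\Phi(m,h,\Hb)$, defined on a connected neighborhood of a
point of the graph of $\Pi|_{\mathcal O}$, that vanishes on this graph near that
point.
\end{definition}

This notion is generous. Differentially algebraic functions include the
elementary, Lambert, Bessel, hypergeometric, elliptic and Painlev\'e functions,
as well as the solution of~\eqref{eq:frontier} for any one cap. They are stable
under arithmetic operations, composition and the taking of implicit functions.
Moreover, the formula is only required to hold locally.

\subsection{Constructions for fixed caps}
\label{ssec:cost}

Even without a formula, some particular caps might have explicit frontiers, or a
few frontiers might determine the others. To address this, we count
integrations.

\begin{definition}\label{def:cost}
A \emph{construction} is a chain $\CC=K_0\subset K_1\subset\dots\subset K_l$ of
fields of meromorphic functions of a parameter~$\tau$ on a real interval. Each
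$K_{j+1}$ is obtained by adjoining to~$K_j$ one of the following, with all its
derivatives:
\begin{itemize}
\item[i)] a function algebraic over $K_j$;
\item[ii)] a solution of a homogeneous linear differential equation, of any
order, with coefficients in~$K_j$;
\item[iii)] a solution $y$ of a separable equation $R\,y'=g$, where $g\in K_j$
and $R\neq0$ is algebraic over~$\CC(y)$;
\item[iv)] a solution of a system $y_i'=R_i(y_1,\dots,y_r)$, $i=1,\dots,r$,
with $R_i$ rational over~$K_j$; or, more generally, any functions that, with
their derivatives, raise the transcendence degree by at most~$r$.
\end{itemize}
Steps i)--iii) are \emph{free}, and a step iv) costs~$r$. The \emph{cost} of the
construction is the sum of the costs of its steps. The construction
\emph{draws}~$\Gamma(\Hb)$ if $K_l$ contains both coordinates of a nonconstant
analytic map $\tau\mapsto(m(\tau),h(\tau))\in\Gamma(\Hb)$.
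\end{definition}

Free steps produce $\tau$ itself and all quadratures. They also produce the
elementary, Bessel, hypergeometric, Lambert and elliptic functions of anything
already constructed. The parameter need not be time or a coordinate, and any arc
of the frontier suffices. Theorem~\ref{th:DS} draws $n$~frontiers at cost~$n$:
for each cap, take $m=\Mb+\tau(M_\infty-\Mb)$, $0<\tau<1$, and
solve~\eqref{eq:frontier}.

\section{Characterization of the solvable cases}
\label{sec:char}

The answer depends on the two rates
\[
p=A_m+\ub,\qquad q=A_h+\gamma .
\]
\begin{description}
\item[B)] When $p=q$, the model is \emph{balanced}. In \S\ref{ssec:balanced}, we
obtain all the frontiers from one linear equation.
\item[U)] When $p\ne q$, the model is \emph{unbalanced}. We prove in
\S\ref{ssec:variable} that there is no formula, and in \S\ref{ssec:fixed} that
$n$~frontiers cost~$n$.
\end{description}

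\subsection{When the model is balanced}
\label{ssec:balanced}

Put $a=A_m/p$, $b=(A_m+A_h)/p$ and $s=(A_hm-A_mh)/p$. Kummer's equation
\begin{equation}\label{eq:kummer}
s\varphi''+(b-s)\varphi'-a\varphi=0
\end{equation}
has the classical solutions
\[
\varphi_1(s)=\sum_{j\ge0}\frac{(a)_j}{(b)_j}\frac{s^j}{j!},\qquad
\varphi_2(s)=\int_0^\infty e^{-sx}x^{a-1}(1+x)^{b-a-1}\,dx .
\]
For $s>0$, the numbers $\varphi_1,\varphi_1',\varphi_2,-\varphi_2'$ are positive.

\begin{proposition}\label{pr:balanced}
If $p=q$ and the cap is medium, the function
\[
J(m,h)=\frac{s\varphi_2'(s)+ah\,\varphi_2(s)}{s\varphi_1'(s)+ah\,\varphi_1(s)}
\]
is well defined on $\rect$, and
\begin{equation}\label{eq:explicit}
\VV(\Hb)=\big([0,\Mb]\times[0,\Hb]\big)\cup
\big\{(m,h)\in\rect\mid J(m,h)\le J(\Mb,\Hb)\big\}.
\end{equation}
There is a formula for the frontiers, and any finite number of them can be drawn
at cost zero.
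\end{proposition}

\begin{proof}
Along~\eqref{eq:field}, we have $p\dot s=A_hg_m-A_mg_h=-p^2s$. Hence $s>0$
on~$\rect$ by~\eqref{eq:signs}, and the denominator of~$J$ is positive. For a
solution $\varphi$ of~\eqref{eq:kummer},
\begin{align*}
\frac{d}{dt}(s\varphi'+ah\varphi)
&=-\big(p(s-b+1)+A_mh\big)\,s\varphi'+(g_h-ps)\,a\varphi\\
&=(A_m-\gamma-A_hm)(s\varphi'+ah\varphi).
\end{align*}
The factor does not depend on~$\varphi$, so
$g_m\partial_mJ+g_h\partial_hJ=0$.

At fixed~$s$, the derivative of~$J$ in~$h$ has the sign of
$\varphi_2\varphi_1'-\varphi_1\varphi_2'>0$. In other words,
$A_m\partial_mJ+A_h\partial_hJ>0$. With~\eqref{eq:signs}, these two relations
give $\partial_hJ>0$ on~$\rect$, and $\partial_mJ>0$ except at the corner. As $J$
is constant on~$\Gamma(\Hb)$, Theorem~\ref{th:DS} yields~\eqref{eq:explicit}.

The function $J(m,h)-J(\Mb,\Hb)$ is a formula. Indeed, all its derivatives are
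rational in $m,h,\Hb$ and in the values of $\varphi_i,\varphi_i'$ at two
arguments. Finally, let $\psi=\varphi_2-J(\Mb,\Hb)\varphi_1$, a nonzero solution
of~\eqref{eq:kummer}. On the frontier, $s\psi'+ah\psi=0$. As $\psi$ and $\psi'$
have no common zero, we get the parametrization
\[
h=-\frac{s\psi'(s)}{a\psi(s)},\qquad m=\frac{ps+A_mh}{A_h}.
\]
With $s$ affine in~$\tau$, it uses only steps~ii).
\end{proof}

\subsection{When the model is unbalanced and the cap varies}
\label{ssec:variable}

In \S\ref{ssec:variable} and \S\ref{ssec:fixed}, we assume that $p\neq q$. With
$\mu=A_hm$ and $\nu=A_mh$, the vector field~\eqref{eq:field} reads
\[
X=(A_h\nu-\ub\mu-\mu\nu)\,\partial_\mu+(A_m\mu-\gamma\nu-\mu\nu)\,\partial_\nu .
\]
Put $z=\mu-\nu$, $w=Xz=q\nu-p\mu$ and $\kappa=1/(p-q)$. Then $(z,w)$ are linear
coordinates, with $\mu=-\kappa(w+qz)$ and $\nu=-\kappa(w+pz)$, and
\[
Xw=\kappa(w+pz)(w+qz)-(\ub+\gamma)w+(A_mA_h-\gamma\ub)z .
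\]
The orbits therefore satisfy the Abel equation
\begin{equation}\label{eq:abel}
\frac{dw}{dz}=f(z,w)=\kappa w+\ell(z)+\frac{Q(z)}{w},
\end{equation}
where
\[
\ell(z)=\kappa(p+q)z-\ub-\gamma,\qquad
Q(z)=\kappa pq\,z^2+(A_mA_h-\gamma\ub)z .
\]
We write $D=X/w=\partial_z+f\partial_w$ and
$f_w=\partial_wf=\kappa-Q/w^2$. Note that $w=A_hg_m-A_mg_h<0$ on every frontier.

\begin{proposition}\label{pr:variable}
If $p\ne q$, the functions $\Pi,\partial_w\Pi,\partial_w^2\Pi,\dots$ are
algebraically independent over $\CC(m,h)$ near every point of~$\mathcal O$, and
there is no formula for the frontiers.
\end{proposition}

The proof relies on three lemmas. Lemma~\ref{le:alg} excludes algebraic orbits.
Lemma~\ref{le:rat} excludes rational solutions of a family of linear equations.
Lemma~\ref{le:hyper} draws the consequence for first integrals.

\begin{lemma}\label{le:alg}
Let $k\supset\CC$ be an algebraically closed field of constants. No nonzero
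solution of~\eqref{eq:abel} is algebraic over~$k(z)$.
\end{lemma}

\begin{proof}
Suppose that an irreducible $G\in k[z,w]$ vanishes on such a solution. Then
$XG=\Lambda G$, with $\deg\Lambda\le1$. Let $c(z)w^d$ be the leading term of $G$
in~$w$. The coefficient of $w^{d+1}$ shows that $c'/c$ is constant, so the
polynomial~$c$ is constant. Thus we may write $G=\prod_{i=1}^d(w-w_i(z))$, where
the $w_i$ are distinct solutions of~\eqref{eq:abel}.

Expand at $z=\infty$ in Puiseux series, $w_i=c_iz^r+\cdots$ with $c_i\neq0$. In
the equation $ww'=\kappa w^2+\ell w+Q$, the term $\kappa w^2$ dominates alone if
$r>1$, and $Q$ does if $r<1$. Hence $r=1$ and $(c_i+p)(c_i+q)=0$. For $i\ne j$,
\[
\frac{(w_i-w_j)'}{w_i-w_j}=\kappa-\frac{Q}{w_iw_j}.
\]
The left side is $O(1/z)$, so $c_ic_j=pq$. As $p\ne q$, this forces
$c_i\neq c_j$. Therefore $d\le2$, and the homogeneous part of $G$ of highest
degree is proportional to $\mu$, $\nu$ or~$\mu\nu$.

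A line $\mu=\mu_0$ is not invariant, because
$(A_h-\mu_0)\nu-\ub\mu_0$ does not vanish identically. The same holds for a line
$\nu=\nu_0$. There remains $G=\mu\nu+\alpha_1\mu+\alpha_2\nu+\alpha_3$, for which
$\Lambda=\lambda-\mu-\nu$. In $XG=\Lambda G$, the coefficients of
$\mu^2,\nu^2,\mu\nu$ and~$1$ give successively
\[
\alpha_1=-A_m,\quad\alpha_2=-A_h,\quad\lambda=-\ub-\gamma,\quad\alpha_3=0 .
\]
The coefficient of $\mu$ then gives $A_m(\ub-A_h)=A_m(\ub+\gamma)$, which is
false.
\end{proof}

\begin{lemma}\label{le:rat}
The only solutions of $DS=0$ in $\CC(z,w)$ are the constants. For an integer
$j\ge1$ and $c\in\CC$, the equation
\begin{equation}\label{eq:linear}
DS+jf_wS=c\,Q\,w^{-j-2}
\end{equation}
has no nonzero solution in $\CC(z,w)$.
\end{lemma}

\begin{proof}
Let $S\ne0$ solve~\eqref{eq:linear}, where we also allow $j=c=0$. Let $G$ be an
irreducible polynomial not proportional to~$w$. Then $G$ does not divide~$XG$:
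this is Lemma~\ref{le:alg} if $G$ involves~$w$, and $X(z-z_0)=w$ otherwise. A
pole of $S$ along~$G$ would thus give $DS$ a pole of higher order, which nothing
in~\eqref{eq:linear} cancels. Hence $S=\sum_{i=i_0}^{i_1}s_i(z)w^i$, with
polynomials~$s_i$ and $s_{i_0}s_{i_1}\ne0$. The term $s_iw^i$ contributes
\[
\big(s_i'+(i+j)\kappa s_i\big)w^i+i\,\ell s_i\,w^{i-1}+(i-j)\,Qs_i\,w^{i-2}
\]
to the left side. For $s_i\ne0$, the first coefficient vanishes only when $i=-j$
and $s_i$ is constant.

If $j=c=0$, the highest and the lowest powers of~$w$ give $i_1=i_0=0$, with $s_0$
constant. If $j\ge1$, the highest power gives $i_1\in\{-j,-j-2\}$. Then
$i_0\ne j$, so the power $w^{i_0-2}$ is present, and it must be~$w^{-j-2}$. Hence
$S=s_{-j}w^{-j}$. This leaves the nonzero term $-j\ell s_{-j}w^{-j-1}$, a
contradiction.
\end{proof}

The passage from such a statement to the next one is due to
Casale~\cite{Casale} and Lei~\cite{Lei}. We include a direct proof.

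\begin{lemma}\label{le:hyper}
If $F$ is a nonconstant holomorphic germ with $DF=0$, then
$F,\partial_wF,\partial_w^2F,\dots$ are algebraically independent
over~$\CC(z,w)$.
\end{lemma}

\begin{proof}
We divide the proof into three steps.
\begin{enumerate}
\item Let $t_1,t_2,\dots$ be indeterminates, $L_n=\CC(z,w,t_1,\dots,t_n)$ and
$T=\sum_{j\ge1}t_j\varepsilon^j$. We extend $D$ to these fields by the identity
of power series in~$\varepsilon$
\begin{equation}\label{eq:jets}
DT=-\big(f(z,w+\varepsilon)-f(z,w)\big)\,\partial_\varepsilon T .
\end{equation}
Thus $Dt_1=-f_wt_1$, and $D(t_n/t_1^n)\in L_{n-1}$ for $n\ge2$. The elements
$\sigma_2=t_2/t_1$ and $\sigma_3=t_3/t_1-\sigma_2^2$ satisfy
\begin{equation}\label{eq:sigma}
D\sigma_2+f_w\sigma_2=-Qw^{-3},\qquad D\sigma_3+2f_w\sigma_3=Qw^{-4}.
\end{equation}
For $i\geq0$, define a derivation $e_i$ over $L_0=\CC(z,w)$ by $e_iT=T^{i+1}$,
coefficient by coefficient. Evaluating on~$T$, we see that $e_i$ commutes
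with~$D$ and that $[e_i,e_j]=(j-i)e_{i+j}$.

\item By Lemma~\ref{le:rat} and Theorem~\ref{th:monomial}, the field of
$D$-constants of~$L_1$ is~$\CC$. Let $n\ge2$, and assume the same for~$L_{n-1}$.
We claim that $D(t_n/t_1^n)\notin DL_{n-1}$. By Theorem~\ref{th:monomial}, the
claim carries the assumption over to~$L_n$.

If the claim fails, there is $I\in t_n/t_1^n+L_{n-1}$ with $DI=0$. The elements
$e_0I+(n-1)I$ and $e_iI$, $i\ge1$, lie in $L_{n-1}$ and are killed by~$D$. Hence
they lie in~$\CC$. Adding a constant to~$I$, we may assume that $e_0I=-(n-1)I$.
Moreover, $e_{n-1}I=1$, because $e_{n-1}$ kills $L_{n-1}$ and sends $t_n$
to~$t_1^n$.

If $n\ge4$, we obtain $n-3=[e_1,e_{n-2}]I=0$, which is absurd. If $n=3$, then
$e_1I=[e_0,e_1]I=2e_1I$, so $e_1I=0$. For $n=2$ or~$3$, the element
$S=\sigma_n-t_1^{n-1}I$ of $L_{n-1}$ is therefore killed by
$e_0,\dots,e_{n-2}$. These span the derivations of $L_{n-1}$ over~$L_0$, so
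$S\in L_0$. But $S$ satisfies the same equation~\eqref{eq:sigma} as~$\sigma_n$,
contrary to Lemma~\ref{le:rat}. This proves the claim.

\item The series $F(z,w+\varepsilon)-F(z,w)=\sum_jF_j\varepsilon^j$
satisfies~\eqref{eq:jets}, and $F_1\ne0$. By step~2,
Theorem~\ref{th:monomial} and induction, $t_j\mapsto F_j$ is an isomorphism of
differential fields from $L_n$ onto $L_0(F_1,\dots,F_n)$. If $F$ were algebraic
over this field, applying $D$ to its minimal polynomial would show that the
coefficients lie in~$\CC$. Then $F$ would be constant.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:variable}]
The first assertion follows from~\eqref{eq:transport} and Lemma~\ref{le:hyper}.
Suppose that $\Phi$ is a formula. Some derivative of $\Phi$ in~$\Hb$ does not
vanish identically on the graph of~$\Pi$, since $\Phi\ne0$. Replacing $\Phi$ by
the derivative that precedes the first such one, we have, on the graph,
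\[
\partial_m\Pi=-\partial_m\Phi/\partial_{\Hb}\Phi,\qquad
\partial_h\Pi=-\partial_h\Phi/\partial_{\Hb}\Phi .
\]
Consider the field generated by $\Pi$ and by the restrictions to the graph of all
derivatives of~$\Phi$. It has finite transcendence degree. By the chain rule, it
is stable under $\partial_m$ and~$\partial_h$. This contradicts the first
assertion.
\end{proof}

\subsection{When the model is unbalanced and the caps are fixed}
\label{ssec:fixed}

\begin{proposition}\label{pr:fixed}
If $p\ne q$, every construction that draws the frontiers for $n$~distinct medium
caps has cost at least~$n$.
\end{proposition}

We need four lemmas. Lemma~\ref{le:flat} restates Lemma~\ref{le:hyper} for
differential forms. Lemma~\ref{le:pair}, the main step, shows that the identity
is the only algebraic correspondence that carries orbits to orbits.
Lemma~\ref{le:AS} passes from two orbits to any number, and
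Lemma~\ref{le:count} counts the orbits that one step of a construction can
create.

For a pair $P=(z,w)$ of elements of a field, with $w\neq0$, we put
$\omega_P=dw-f(P)\,dz$ (see the Appendix for conventions). We have
\begin{equation}\label{eq:domega}
d\omega_P=f_w(P)\,dz\wedge\omega_P .
\end{equation}

\begin{lemma}\label{le:flat}
Let $L$ be a finitely generated extension of the field of rational functions
$\CC(z,w)$, and let $P=(z,w)$. There is no traceless $2\times2$ matrix $\Theta$
of $1$-forms of $L/\CC$ such that $d\Theta+\Theta\wedge\Theta=0$ and
$\Theta_{21}$ is a nonzero multiple of~$\omega_P$.
\end{lemma}

\begin{proof}
Complete $z,w$ to a transcendence basis, and view $L$ as a field of algebraic
functions of these variables near a general point. Given such a~$\Theta$, the
Frobenius theorem provides a solution of $dY=Y\Theta$ equal to the identity at
that point. It has $\det Y=1$, and $F=Y_{21}/Y_{11}$ satisfies
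$dF=\Theta_{21}/Y_{11}^2$. So $F$ is a nonconstant function of $z,w$ alone, with
$DF=0$. All its derivatives lie in the finitely generated field~$L(Y)$, contrary
to Lemma~\ref{le:hyper}.
\end{proof}

\begin{lemma}\label{le:pair}
Let $P=(z,w)$ and $\Pt=(\zt,\wt)$ be two pairs in an extension of~$\CC$, each
with algebraically independent coordinates. If
$\omega_{\Pt}=\lambda\,\omega_P$ for some~$\lambda$, then $\Pt=P$.
\end{lemma}

\begin{proof}
We work in $L=\CC(P,\Pt)$, and we let $k$ be the algebraic closure of~$\CC(z)$.
We will use the following fact:
\begin{equation}\label{eq:residue}
c,\psi\in k,\quad c\ne0,\quad c'/c=\psi'\quad\Longrightarrow\quad c,\psi\in\CC .
\end{equation}
Indeed, $d\psi$ has no residues, so $c$ has neither zeros nor poles. There are
five steps.
\begin{enumerate}
\item \emph{The field $L$ is algebraic over $\CC(z,w)$.}
The differentials of $L$ are spanned by $dz,dw,d\zt$. If these were independent,
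the derivation $\partial/\partial\zt$ over $\CC(z,w)$ would annihilate
$\omega_P$, hence~$\omega_{\Pt}$. Then $\wt$ would be an algebraic solution
of~\eqref{eq:abel} in the variable~$\zt$, with $z,w$ as constants. This
contradicts Lemma~\ref{le:alg}.

So $D$ extends to~$L$. It annihilates $\omega_{\Pt}$, that is,
$D\wt=f(\Pt)D\zt$. We have $D\zt\ne0$, as otherwise $D$ would vanish on~$L$.
Taking the Lie derivative of $\omega_{\Pt}=\lambda\omega_P$ along~$D$, and
using~\eqref{eq:domega}, we get
\begin{equation}\label{eq:lambda}
f_w(\Pt)\,D\zt=f_w(P)+D\lambda/\lambda .
\end{equation}

\item \emph{Action of $D$ on Puiseux series.}
View the elements of $L$ as algebraic functions of~$w$ over~$k$. On a given
branch, expand them in $t=w-w_0$, with $w_0\in k$, or in $t=1/w$. Let $v$ denote
the order in~$t$. The derivation acts termwise, by
$D(ct^r)=c't^r+rct^{r-1}Dt$. There are three cases.
\begin{itemize}
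\item If $w_0\ne0$, then $Dt=f(z,w)-w_0'$ has order~$0$ by Lemma~\ref{le:alg}.
We put $\sigma=1$.
\item If $w_0=0$, then $Dt$ has order $-1$. We put $\sigma=2$.
\item If $t=1/w$, then $D(ct^r)=(c'-r\kappa c)t^r+\cdots$, and this coefficient
is nonzero for $rc\ne0$ by~\eqref{eq:residue}. We put $\sigma=0$.
\end{itemize}
In each case, $v(f_w(P))\ge-\sigma$ and, for every series $\phi\ne0$,
\begin{equation}\label{eq:loss}
v(D\phi/\phi)\ge-\sigma,\quad\text{with equality if }v(\phi)\ne0 .
\end{equation}

\item \emph{We have $\zt\in k$.}
Suppose that $v(\zt)<0$ on some branch. Then $v(D\zt)<-\sigma$
by~\eqref{eq:loss}. On the other hand, $f_w(\Pt)D\zt$ and
$(f(\Pt)/\wt)D\zt=D\wt/\wt$ have order at least~$-\sigma$,
by~\eqref{eq:lambda} and~\eqref{eq:loss}. Hence both
\[
\kappa-\frac{Q(\zt)}{\wt^2}\qquad\text{and}\qquad
\kappa+\frac{\ell(\zt)}{\wt}+\frac{Q(\zt)}{\wt^2}
\]
have positive order. From the first, $\wt/\zt$ has order~$0$, with a constant
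term~$c$ such that $c^2=pq$. From the second, $(c+p)(c+q)=0$. This contradicts
$p\ne q$. So $\zt$ has no pole on any branch, and it lies in~$k$. Consequently,
$k$ is also the algebraic closure of~$\CC(\zt)$, and $\wt\notin k$.

\item \emph{The functions $w$ and $\wt$ have the same poles, and $\zt$ is affine
in~$z$.}
Take a branch at $w=\infty$, and suppose that $\wt$ has a finite value
$\wt_0\in k$ there. By~\eqref{eq:loss} with $\sigma=0$,
\[
D(\wt-\wt_0)=\big(f(\zt,\wt)-d\wt_0/d\zt\big)D\zt
\]
has positive order. Yet the right side has negative order if $\wt_0=0$, and it
has order~$0$ otherwise, by Lemma~\ref{le:alg}. So every pole of~$w$ in the
function field $k(w,\wt)/k$ is a pole of~$\wt$. The converse holds by symmetry.

Let $w_1,\dots,w_d$ be the conjugates of $\wt$ over~$k(w)$. At $w=\infty$, write
$w_i=c_iw^{r_i}+\cdots$, with $c_i\in k\setminus\{0\}$ and $r_i>0$. The constant
term of $Dw_i/w_i$, computed in two ways, gives
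\[
c_i'/c_i+r_i\kappa=\kappa\,D\zt .
\]
By~\eqref{eq:residue}, the $c_i$ lie in~$\CC$, and all the $r_i$ equal one
rational number $r=d\zt/dz$. Exchanging $P$ and $\Pt$ if necessary, we may
assume that $r\le1$.

\item \emph{Power sums.}
Put $T_n=\sum_iw_i^n$. By step~4, $T_n\in k[w]$ for $n\ge0$, and $T_{-1}$
vanishes at $w=\infty$. Since $Dw_i=rf(\zt,w_i)$, we have
\begin{equation}\label{eq:rec}
DT_n=nr\big(\kappa T_n+\ell(\zt)T_{n-1}+Q(\zt)T_{n-2}\big),\qquad n\ge1 .
\end{equation}
Moreover, $T_1\in c_*w+k$, where $c_*=\sum_ic_i$ if $r=1$, and $c_*=0$ if $r<1$.
In~\eqref{eq:rec} for $n=1$, the parts that vanish at $w=\infty$ give
\[
r\,Q(\zt)\,T_{-1}=c_*\,Q(z)/w .
\]
If $c_*\ne0$, then $\zt-z$ is constant and $Q(\zt)\sum_ic_i^{-1}=c_*Q(z)$. A
quadratic polynomial is not proportional to a nontrivial translate of itself, so
$\zt=z$.

Whether or not $c_*$ vanishes, the elements $S_n=T_n-c_*w^n$ therefore
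satisfy~\eqref{eq:rec}, with $S_{-1}=0$ and $S_0\in\CC$. Suppose that some $S_n$
is not in~$k$, and take the first one. Then $DS_n=nr\kappa S_n+\beta(z)$ with
$\beta\in k$. Near a general value of~$z$, the function
\[
F=e^{-nr\kappa z}S_n-\int e^{-nr\kappa z}\beta(z)\,dz
\]
is a nonconstant solution of $DF=0$, and it is polynomial in~$w$. This
contradicts Lemma~\ref{le:hyper}.

So all the $S_n$ lie in~$k$. Differentiating in~$w$, we obtain
\[
\sum_{i=1}^dw_i^{n-1}\,\partial_ww_i=c_*w^{n-1},\qquad n\ge1 .
\]
If $\wt\ne w$, the elements $w_1,\dots,w_d,w$ are distinct. The Vandermonde
determinant then gives $\partial_w\wt=0$, whereas $\wt\notin k$. Hence $\wt=w$.
It follows that $c_*=1$, and so $\zt=z$.\qedhere
\end{enumerate}
\end{proof}

From now on, differential fields $(E,\delta)$ contain $\CC$ among their
constants and have the cardinality of the continuum. An \emph{orbit in}~$E$ is a
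pair $P=(z,w)\in E^2$ such that
\[
w\ne0,\qquad\delta z\ne0,\qquad\delta w=f(P)\,\delta z .
\]
The next proof follows the method of Ax~\cite{Ax}, combined with the curvature
argument used by Cerveau for pencils of foliations~\cite{Cerveau}.

\begin{lemma}\label{le:AS}
Let $(E,\delta)$ be an algebraically closed differential field, and take
differentials over its field of constants. Let $P_1,\dots,P_n$ be distinct
orbits in~$E$. Then $\omega_{P_1},\dots,\omega_{P_n}$ are linearly independent
over~$E$, modulo the span of the closed $1$-forms that vanish on~$\delta$.
\end{lemma}

\begin{proof}
The field of constants is algebraically closed and has the cardinality of the
continuum. It is thus isomorphic to $\CC$ over
$\mathbb Q(A_m,A_h,\gamma,\ub)$, and we identify it with~$\CC$. By
Lemma~\ref{le:alg}, each orbit has algebraically independent coordinates.

Suppose that the statement fails. Choose a basis of the span in question, made
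of closed forms that vanish on~$\delta$. Among these and the~$\omega_{P_i}$,
take a minimal dependent family. It contains some~$\omega_P$, and gives a
relation
\[
\eta_1+\dots+\eta_r=0,\qquad r\ge2 .
\]
Here each $\eta_i$ is a nonzero multiple of a member of the family, $\eta_r$ is
a multiple of~$\omega_P$, and $\eta_1,\dots,\eta_{r-1}$ are independent. We work
in a finitely generated subfield~$L$ over which all these data are defined.

If $r=2$, the form $\omega_P$ is proportional either to the form of another
orbit, or to a closed form $\rho\ne0$. The first case contradicts
Lemma~\ref{le:pair}. The second contradicts Lemma~\ref{le:flat}, with
$\Theta_{21}=\rho$ and all other entries zero. So $r\ge3$.
\medskip

Let $W$ be the span of the $\eta_i$ over~$L$. By~\eqref{eq:domega}, we can write
$d\eta_i=\theta_i\wedge\eta_i$. Put $\theta=\theta_r$. Then
$\sum_{i<r}(\theta_i-\theta)\wedge\eta_i=0$, so Cartan's lemma gives
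\[
\theta_i=\theta+\sum_{j<r}c_{ij}\eta_j,\qquad c_{ij}\in L,\quad i<r .
\]
Adding a multiple of $\eta_r$ to~$\theta$, we may assume that $c_{12}=0$.

Let $\xi$ be any derivation of $L/\CC$ that annihilates~$W$. We have
\begin{equation}\label{eq:bott}
\Lie_\xi\eta_i=\iota_\xi d\eta_i=\theta(\xi)\,\eta_i .
\end{equation}
From $d^2\eta_i=0$ we get $d\theta_i\wedge\eta_i=0$, so
$\iota_\xi d\theta_i$ is a multiple of~$\eta_i$. In particular,
$\iota_\xi d\theta=\alpha\sum_{j<r}\eta_j$ for some $\alpha\in L$, and
\[
\iota_\xi d\theta_1=\sum_{j<r}\big(\alpha+\xi c_{1j}+\theta(\xi)c_{1j}\big)\eta_j .
\]
The coefficient of $\eta_2$ must vanish, whence $\alpha=0$. Thus
$\iota_\xi d\theta=0$ for every such~$\xi$. It follows that
$d\theta\in\Lambda^2W$ and that $\Lie_\xi d\theta=0$.

If $d\theta=0$, the matrix
$\Theta=\left(\begin{smallmatrix}\theta/2&0\\ \eta_r&-\theta/2\end{smallmatrix}\right)$
contradicts Lemma~\ref{le:flat}.
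\medskip

So $d\theta\ne0$. Multiplying all the $\eta_i$ by one factor~$\lambda$ replaces
$\theta$ by $\theta+d\lambda/\lambda$. This preserves $W$, $d\theta$
and~\eqref{eq:bott}. After adjoining a square root to~$L$, we may therefore
assume that one coefficient of $d\theta$ in the basis
$(\eta_i\wedge\eta_j)_{i<j<r}$ equals~$1$. The same coefficient of
$\Lie_\xi d\theta$ is $2\theta(\xi)$, so $\theta(\xi)=0$.

By~\eqref{eq:bott}, each $d\eta_i$ now lies in $\Lambda^2W$, and $\Lie_\xi$
kills all the $\eta_i$ and~$d\eta_i$. Any coefficient $c$ of $d\eta_i$ in our
basis is then killed by every~$\xi$, that is, $dc\in W$. As the forms in $W$
vanish on~$\delta$, we get $\delta c=0$, so $c\in\CC$.

Thus $\eta_1,\dots,\eta_{r-1}$ satisfy structure equations with constant
coefficients. They are the components of a form $\eta$, with values in a complex
Lie algebra~$\mathfrak g$, such that $d\eta+\frac12[\eta,\eta]=0$. Since
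$\eta_r\wedge d\eta_r=0$, the kernel of $\eta_r\in\mathfrak g^*$ is a subalgebra
of codimension one. Let $\Theta$ be the image of~$\eta$ under the homomorphism of
Theorem~\ref{th:Lie}. Then $d\Theta+\Theta\wedge\Theta=0$, and $\Theta_{21}$ is a
nonzero multiple of~$\eta_r$. This contradicts Lemma~\ref{le:flat}.
\end{proof}

The last lemma uses independent copies of a field extension, a standard device
in model theory.

\begin{lemma}\label{le:count}
Let $K\subset E$ be the algebraic closures of two consecutive fields of a
construction. The number of orbits in $E^2\setminus K^2$ is at most the cost of
the step.
\end{lemma}

\begin{proof}
For a step~i), we have $E=K$. Otherwise, $E$ is algebraic over $K(\mathbf y)$ for
a finite tuple~$\mathbf y$. We take $\mathbf y=(y,y',\dots,y^{(r-1)})$ for a
linear equation of order~$r$, $\mathbf y=y$ for a step~iii), and a transcendence
basis for a step~iv).

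Let $P_1,\dots,P_n$ be distinct orbits in $E^2\setminus K^2$. They are algebraic
over $B(\mathbf y)$, for some subfield $B\subset K$ finitely generated
over~$\CC$. Let $d$ be the transcendence degree of~$B$.

Fix $N\ge1$. As $K$ is algebraically closed, the tensor product over~$K$ of
$N$~copies of~$E$ is a domain. It carries a derivation, by the Leibniz rule. Let
$E_N$ be the algebraic closure of its field of fractions. Two different copies
of~$E$ meet in~$K$, so the copies of the $P_i$ are $nN$~distinct orbits in~$E_N$.
Their forms lie in the space $V$ spanned by the differentials of~$B$ and of the
copies $\mathbf y_1,\dots,\mathbf y_N$ of~$\mathbf y$. We apply
Lemma~\ref{le:AS} in~$E_N$.
\begin{itemize}
\item For a step iv) of cost~$r$, we get $nN\le\dim V\le d+rN$.
\item For a step ii), the copies of $y$ solve the same linear equation of
order~$r$. They are linear combinations, with constant coefficients, of at
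most~$r$ of them. Hence $nN\le\dim V\le d+r^2$.
\item For a step iii), let $y_j,R_j$ be the copies of $y,R$. The forms
$R_j\,dy_j-R_1\,dy_1$ are closed, and their value on $\delta$ is $g-g=0$. Modulo
these forms, $V$ has dimension at most $d+1$. Hence $nN\le d+1$.
\end{itemize}
Letting $N\to\infty$, we find $n\le r$ in the first case and $n=0$ in the other
two.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:fixed}]
The field $K_0=\CC$ contains no orbit. By Lemma~\ref{le:count} and induction, the
number of orbits in $K_l$ is at most the cost of the construction. On a frontier,
$w=Xz<0$, so $z$ is a coordinate along it. A nonconstant parametrization of an
arc of a frontier is therefore an orbit for $\delta=d/d\tau$. Distinct caps have
disjoint frontiers, and so they give distinct orbits.
\end{proof}

\subsection{Epidemiological interpretation}

Propositions~\ref{pr:balanced}, \ref{pr:variable} and~\ref{pr:fixed}, with the
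construction at the end of \S\ref{ssec:cost}, combine into one statement.

\begin{theorem}\label{th:main}
Let $A_m,A_h,\gamma,\ub$ be positive. Formulas and costs are understood as in
Definitions~\ref{def:formula} and~\ref{def:cost}.
\begin{description}
\item[B)] If $A_m+\ub=A_h+\gamma$, the viability kernel is given
by~\eqref{eq:explicit} for every medium cap. There is a formula for the
frontiers, and any finite number of them can be drawn at cost zero.
\item[U)] If $A_m+\ub\ne A_h+\gamma$, the peak function is nowhere
differentially algebraic on~$\mathcal O$, and there is no formula for the
frontiers. For every $n\ge1$ and any $n$~distinct medium caps, the least cost of
drawing the $n$~frontiers is exactly~$n$.
\end{description}
\end{theorem}

The two cases can be read as follows.
\begin{description}
\item[B)] The number $A_m+\ub$ is the rate at which the mosquito prevalence would
relax if all humans were infected, and $A_h+\gamma$ is the corresponding rate for
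humans. When they agree, the difference $A_hm-A_mh$ between the two forces of
infection decays exponentially. It serves as a clock, and what remains reduces to
a linear equation. For given $A_m,A_h,\gamma$, at most one fumigation capacity
has this property.
\item[U)] For every other capacity, the answer to the question ``what is the
lowest cap that can still be respected?'' is a function that no finite formula in
differentially algebraic functions expresses. With $n=1$, no medium cap has a
frontier that can be drawn by free steps. With larger~$n$, the frontiers already
computed for some caps never yield, by free steps, the frontier for a new one.
\end{description}
For the Cali dengue parameters used in~\cite{EALS}, namely $A_m=0.076608$,
$A_h=0.0722633$ and $\gamma=0.1$, the model is balanced only at
$\ub=0.0956553$. The capacity $\ub=0.05$ considered there falls under case~U).

\section{Conclusion}

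We have asked whether the differential equation in the characterization
of~\cite{DS} can be eliminated. For positive parameters, it can when
$A_m+\ub=A_h+\gamma$, and Kummer functions then describe the kernel for all
medium caps. In all other cases, there is no differentially algebraic formula,
and one nonlinear integration per cap is optimal.

These lower bounds concern exact descriptions, in the sense of
Definitions~\ref{def:formula} and~\ref{def:cost}. They do not restrict numerical
integration, series expansions, or explicit inner and outer approximations of the
kernel. Outside the balanced case, such approximations are where practical
improvements should be sought.

\appendix

\section{Appendix}

\subsection{Recalls on differential fields}

All fields have characteristic zero. A derivation extends uniquely to an
algebraic extension. The $1$-forms of an extension $L/k$ are its K\"ahler
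differentials. Elements of $L$ are algebraically independent over~$k$ exactly
when their differentials are linearly independent over~$L$, and linear
independence of forms is preserved when $L$ is enlarged. A derivation $\xi$ is
evaluated on forms by $dx(\xi)=\xi x$. We write $\iota_\xi$ for the contraction
and $\Lie_\xi=\iota_\xi d+d\iota_\xi$ for the Lie derivative.

\begin{theorem}[{\cite[\S5.1]{Bronstein}}]\label{th:monomial}
Let $(K,D)$ be a differential field, and let $t$ belong to a differential
extension. Assume one of the following:
\begin{itemize}
\item $Dt\in K$ and $Dt\notin DK$;
\item $t\ne0$, $Dt/t\in K$, and $DS=j(Dt/t)S$ has no nonzero solution $S\in K$
for any integer $j\ge1$.
\end{itemize}
Then $t$ is transcendental over $K$, and $K(t)$ has the same constants as~$K$.
\end{theorem}

\subsection{Recalls on Lie algebras}

\begin{theorem}[Lie; see \cite{Hofmann}]\label{th:Lie}
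Let $\mathfrak h$ be a subalgebra of codimension one in a finite-dimensional
complex Lie algebra~$\mathfrak g$. There is a homomorphism
$\mathfrak g\to\mathfrak{sl}_2(\CC)$ under which $\mathfrak h$ is the preimage of
the upper triangular matrices.
\end{theorem}

This is the classification of finite-dimensional transitive Lie algebras of
vector fields on a line: the quotient of $\mathfrak g$ by the largest ideal
contained in~$\mathfrak h$ is the translation, affine or projective algebra.

\end{document}
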